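\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=2.6em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\one}{\mathbf{1}}

\title{\vspace{-1.4em}\LARGE\bfseries Round-Robin Tool Caches Attain the Sharp Reversal\\ Threshold for Group-Normalized Policy Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta showed that serving a whole rollout group from one stochastic tool call
can reverse the expected group-normalized policy update. We determine how many
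calls prevent such reversals. In the same two-action model, with rewards in
$[0,1]$ and a fixed probability $p$ of using the tool, consider all marginally
correct caches that make at most $m$ calls per group in expectation, where $m$
does not exceed the cost of independent execution. For the best such cache, the
largest expected-reward gap at which the update can have the wrong sign is
\[
\frac{\log m-\log\log m+\log\frac{2}{1-p}+o(1)}{2m}.
\]
One Bernoulli tool defeats every cache just below this threshold, including
adaptive and randomized caches. Above it, round-robin reuse gives the correct
sign for every reward distribution, uniformly in group size. We also prove a
two-sided bound for each finite $m$ whose case $m=1$ is Gupta's formula. The
sign guarantee extends to multi-turn policies with bounded scores and needs no
lower bound on reward variance. For uncached groups of size $G$, it gives a
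sharp threshold of order $(\log G)/G$. The results concern the expected
on-policy update for one prompt; we report no training experiments.
\end{abstract}

\section{Introduction}
A tool cache has more choices than executing every request or executing only
the first. It can keep several results, distribute them unevenly, or call the
tool again when its results disagree. Many such rules give each rollout the
correct reward distribution. They differ in cost and in the dependence they
create within a group, and GRPO is sensitive to that dependence because it
divides by the group's reward standard deviation \cite{deepseekmath}.

Gupta \cite{gupta} solved the cheapest case. If one action pays a constant $c$
and all uses of the other action share one draw of a reward $Y$, the expected
normalized update is a positive multiple of $\Pr(Y>c)-\Pr(Y<c)$. Its sign can
therefore differ from that of $\E Y-c$. That paper places partial sharing and
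multi-turn policies outside its model. We take up the design question that
remains: \emph{with $m$ physical calls per group, how small a difference in
expected reward can a cache guarantee to follow in the right direction?}

The answer, to within $o(1/m)$, is
\begin{equation}
\gamma_m(p)=\frac{1}{2m}\,W\!\left(\frac{2m}{1-p}\right)
=\frac{\log m-\log\log m+\log\frac2{1-p}+o(1)}{2m},
\label{eq:gamma}
\end{equation}
where $p$ is the probability of calling the tool and $W$ is Lambert's function,
defined by $W(z)e^{W(z)}=z$. The hardest tool beats the alternative by a tiny
margin, except that it fails with a small probability $\gamma$. A group sees no
failure with probability about $e^{-m\gamma}$, and normalization then inflates
the tiny margin to a full step. The other groups push back by about
$\sqrt{(1-p)\gamma}$ of a step. These effects balance at $\gamma_m(p)$. Most of
our work goes into proving that no other reward distribution is worse. We
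establish three results:
\begin{enumerate}
\item A two-sided finite-group bound for caches with at most $m$ calls and
arbitrary rewards. At $m=1$ its sides coincide and give Gupta's formula
(Theorem~\ref{thm:finite}).
\item The minimax threshold \eqref{eq:gamma}. No marginally correct cache
improves on it, and round-robin reuse attains it
(Theorems~\ref{thm:lower} and~\ref{thm:main}).
\item A distribution-free direction guarantee for general multi-turn policies,
with an explicit finite-$m$ version. Its asymptotic form is sharp to $o(1/G)$
for independent execution (Theorem~\ref{thm:general}).
\end{enumerate}

These are worst-case statements. They price a sign guarantee in physical calls
and do not estimate how often deployed tools cause reversals.

\section{Related work and scope}
\paragraph{Shared randomness within a group.}
The two-action model, the one-call formula, and the use of a Bernoulli tool
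against a high constant payoff come from Gupta \cite{gupta}, the closest
earlier work. That paper also computes the large-group limit of independent
execution for a fixed Bernoulli tool. Sakib \cite{sakib} compares multi-turn
groups that use one environment noise schedule with groups that use one
schedule per rollout; the theory there concerns the mean-centered estimator. We
borrow the schedule formulation. Lee \cite{lee} studies shared policy prefixes.
A sampled prefix carries a policy score, which a tool result does not, so that
form of sharing is outside our model.

\paragraph{Bias from normalization.}
Liu et al.\ \cite{drgrpo} propose dropping the standard deviation. For
independent binary rewards, normalization only rescales each prompt's gradient
\cite{davis}. With more reward levels it can rotate the update
\cite[Appendix C.3]{gradalign} or move a decision threshold to $1/2$
\cite{che}. Large-group corrections of order $1/G$ are discussed in
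\cite{che} and \cite[Appendix A.4]{socialrl}. Our lower bound shows that a sign
guarantee of that order cannot hold uniformly over bounded reward laws. We know
of no earlier sharp uniform threshold, with or without caching.

\paragraph{Proof techniques.}
Writing a random denominator as a Laplace integral is a standard device for
self-normalized statistics; see, for example, \cite{fuchs}. Hiding a change of
mean in an outcome that is unlikely to be sampled goes back to Bahadur and
Savage \cite{bahadur}. We also use exponential tilting and the Hoeffding and
Efron--Stein inequalities \cite{blm}. The additional difficulty here is to
control the denominator to precision $o(1/m)$ when the reward law may change
with $m$ and have arbitrarily small variance.

\section{Model and estimators}
A group consists of $G\geq2$ rollouts with rewards $r_i$ and policy scores
$\xi_i$. With $\bar r=G^{-1}\sum_i r_i$ and $s^2=G^{-1}\sum_i(r_i-\bar r)^2$,
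the centered and normalized updates are
\begin{equation}
V=\frac1G\sum_{i=1}^G\xi_i(r_i-\bar r),\qquad
U_\epsilon=\frac{V}{s+\epsilon},\qquad\epsilon\geq0.
\end{equation}
We set $U_0=0$ when $s=0$. Logarithms are natural.

\paragraph{Two actions.}
As in \cite{gupta}, the actions $a_i\sim\Bern(p)$ are independent, $0<p<1$, and
the score of the logit is $\xi_i=a_i-p$. Action A ($a_i=0$) pays $c$. Action B
($a_i=1$) requests a tool reward $Y$ with mean $\mu$. The derivative of the
expected return is $p(1-p)(\mu-c)$. Put
\[
N=\sum_i a_i,\qquad \lambda=N/G,\qquad w=\sqrt{\lambda(1-\lambda)},\qquad
S_G(p)=\E[w]>0.
\]
Cauchy--Schwarz gives $|V|\leq ws$. In particular the update vanishes when
$N\in\{0,G\}$.

\paragraph{Caches.}
Let $Y_1,Y_2,\ldots$ be independent copies of $Y$, independent of the actions
and of the cache's private randomness. A \emph{cache} sees all the actions,
reads these draws in order until it chooses to stop, and gives each B rollout
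one of the values it has read. Its rule may depend on $G,p,c,\epsilon$, but it
is not told the law of $Y$. The following properties are required for every
such law.
\begin{itemize}
\item The cache is \emph{marginally correct} if
$\mathcal L(r_i\mid a_i=1)=\mathcal L(Y)$ for each $i$.
\item It has \emph{budget $m$} if it reads at most $m$ draws in expectation.
\item It is a \emph{strict $m$-call cache} if it never reads more than $m$
draws and each B reward has law $\mathcal L(Y)$ given the whole action vector.
\end{itemize}
The \emph{round-robin} cache serves the B rollouts with
$Y_1,\ldots,Y_m,Y_1,\ldots$ in turn. It is a strict $m$-call cache. It reduces
to shared execution at $m=1$ and to independent execution at $m=G$.

The \emph{reversal gap} of a cache $\mathcal C$ is
\begin{equation}
\Gamma_\epsilon(\mathcal C)=\sup\bigl\{|\mu-c|:\ c\in[0,1],\ Y\in[0,1]
\text{ a.s.},\ (\mu-c)\,\E[U_\epsilon]\leq0\bigr\}.
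\end{equation}
A reward range must be fixed because $U_0$ is invariant under positive
rescaling of the rewards.

\section{Exact consequences of a call budget}
We first bound how strongly the losing B rollouts can push the update.

\begin{lemma}[A pathwise bound]
\label{lem:path}
Suppose $0<N<G$, and let $f$ be the fraction of B rollouts with reward below
$c$. For every $\epsilon\geq0$,
\begin{equation}
U_\epsilon\geq-w\sqrt{\frac{(1-\lambda)f}{1-\lambda f}}\geq-w\sqrt f.
\label{eq:path}
\end{equation}
If all B rollouts receive the same reward $y>c$, then $U_0=w$ and
$U_\epsilon\geq\max\{0,w-\epsilon/(y-c)\}$.
\end{lemma}
\begin{proof}
Let $M_1$ and $M_2$ be the averages of $r_i-c$ and $(r_i-c)^2$ over the B
rollouts. Then $V=w^2M_1$ and $s^2=\lambda M_2-\lambda^2M_1^2$. For
\eqref{eq:path} we may assume $M_1<0$. Cauchy--Schwarz on the negative terms
gives $M_1^2\leq fM_2$, so $s^2\geq\lambda M_1^2(1-\lambda f)/f$, and
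\eqref{eq:path} follows. If all B rewards equal $y>c$, then $V=w^2(y-c)$ and
$s=w(y-c)$, which gives the last claim.
\end{proof}

\begin{theorem}[The ordering formula extends to $m$ calls]
\label{thm:finite}
Let $Y$ be any real random variable. Put $\alpha=\Pr(Y>c)$, $\beta=\Pr(Y<c)$,
$\alpha_m=\Pr(Y_1=\cdots=Y_m>c)$, and $\beta_m=\Pr(Y_1=\cdots=Y_m<c)$. Every
strict $m$-call cache satisfies
\begin{equation}
\alpha_m-\sqrt{\beta\bigl(1-(1-\beta)^m\bigr)}
\ \leq\ \frac{\E[U_0]}{S_G(p)}\ \leq\
\sqrt{\alpha\bigl(1-(1-\alpha)^m\bigr)}-\beta_m.
\label{eq:finite}
\end{equation}
\end{theorem}
\begin{proof}
Condition on an action vector with $0<N<G$. Lemma~\ref{lem:path} gives
$U_0\geq w(\one\{Y_1=\cdots=Y_m>c\}-\sqrt f)$. Conditionally, $\E f=\beta$ and
$\Pr(f>0)\leq1-(1-\beta)^m$. Apply $\E\sqrt f\leq\sqrt{\E f\,\Pr(f>0)}$ and
average over actions. The same argument for the negated rewards gives the upper
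bound.
\end{proof}
At $m=1$ both sides of \eqref{eq:finite} equal $\alpha-\beta$, recovering the
expectation formula in \cite[Theorem 1]{gupta}.

\begin{corollary}[A wrong-direction region for every budget]
Let $q_m\in(0,1)$ solve $q^m=\sqrt{(1-q)(1-q^m)}$. If $Y\sim\Bern(q)$ and
$q_m<q<c<1$, every strict $m$-call cache has $\E[U_0]>0$ although $\mu<c$. This
holds for all $G\geq2$ and $0<p<1$.
\end{corollary}
Indeed, the lower bound in \eqref{eq:finite} is then
$q^m-\sqrt{(1-q)(1-q^m)}$, which increases from $-1$ to $1$. Substitution gives
$q_1=1/2$, $q_2<0.67$, $q_4<0.79$, $q_8<0.87$, and $q_{16}<0.92$. Thus Gupta's
example $q=0.8$, $c=0.9$ defeats every strict four-call cache.

The next result covers the larger class with only an expected budget and
identifies the correct dependence on $p$. When $G\geq m/p$, Hoeffding's
inequality gives
\begin{equation}
\Pr(\mathcal T^c)\leq2e^{-2m^{1/3}},\qquad
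\mathcal T=\{|\lambda-p|\leq m^{-1/3}\}.
\label{eq:typical}
\end{equation}

\begin{theorem}[One tool defeats every cache below the threshold]
\label{thm:lower}
Fix $0<p<1$ and $\delta>0$. There are $m_0$ and $\eta>0$ such that the following
holds for all real $m\geq m_0$, all $G\geq m/p$, and $0\leq\epsilon\leq\eta/m$.
Let
\[
c=1-\frac{\delta}{2m},\qquad \beta=\gamma_m(p)-\frac{\delta}{2m},\qquad
Y\sim\Bern(1-\beta).
\]
Then $c-\mu=\gamma_m(p)-\delta/m>0$, and every marginally correct cache with
budget $m$ has $\E[U_\epsilon]>0$.
\end{theorem}
\begin{proof}
Write $\gamma=\gamma_m(p)$, so that $e^{-2m\gamma}=(1-p)\gamma$. Let $K$ be the
number of draws the cache would read if they all equaled $1$. It depends only
on the actions and private randomness, and the budget for the constant tool
gives $\E K\leq m$. On the event $\mathcal E=\{Y_j=1\text{ for all }j\leq K\}$,
every B rollout receives $1$. By Jensen's inequality and $m\beta^2\to0$,
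\[
\Pr(\mathcal E)=\E(1-\beta)^K\geq(1-\beta)^m
=(1+o(1))\,e^{\delta/2}\sqrt{(1-p)\gamma}.
\]

Let $z$ be the fraction of the whole group with reward $0$. Marginal
correctness gives $\E z=p\beta$. For $0<N<G$ we have $z=\lambda f\leq\lambda$,
and the square of the middle expression in \eqref{eq:path} is
\[
\frac{(1-\lambda)^2z}{1-z}=(1-\lambda)^2z+\frac{(1-\lambda)^2z^2}{1-z}
\leq(1-\lambda)^2z+z^2.
\]
Lemma~\ref{lem:path} therefore gives
$U_\epsilon\geq(w-2\eta/\delta)\one_{\mathcal E\cap\mathcal T}
-(1-\lambda)\sqrt z-z$, which also holds when $N\in\{0,G\}$. By
Cauchy--Schwarz,
\[
\E[(1-\lambda)\sqrt z+z]\leq\sqrt{p\beta\,\E(1-\lambda)^2}+p\beta
=(1+o(1))(1-p)\sqrt{p\gamma}.
\]
Put $w_*=\sqrt{p(1-p)}$ and choose $\eta>0$ with
$(w_*-2\eta/\delta)e^{\delta/2}>w_*$. On $\mathcal T$ we have $w=w_*+o(1)$, and
$\Pr(\mathcal T^c)=o(\sqrt\gamma)$. Hence, uniformly over caches and $G$,
\[
\frac{\E[U_\epsilon]}{\sqrt{(1-p)\gamma}}
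\geq(w_*-2\eta/\delta)e^{\delta/2}-w_*-o(1)>0.\qedhere
\]
\end{proof}

\section{A matching sign guarantee}
The converse must cover reward laws with variation on many scales. We separate
the scales by a Laplace integral and prove one inequality for independent
blocks of rollouts. It applies both to round-robin caches and to general
policies.

\subsection{An integral form of the normalizer}
In this subsection and the next, $(\xi_i,r_i)\in[-1,1]\times[0,1]$ are general
random pairs, and $w$ and $\lambda$ denote constants. They will take their
earlier values when we condition on the actions. For an integer $m\geq1$,
define
\[
Z(t)=\E[e^{-tms^2}],\qquad F(t)=\E[Ve^{-tms^2}],\qquad
\Psi(T)=\sqrt{\frac m\pi}\int_0^T\frac{F(t)}{\sqrt t}\,dt.
\]

\begin{lemma}[Partial integrals control every stabilizer]
\label{lem:laplace}
Suppose $|V|\leq ws$. Then $\Psi(\infty)=\E[U_0]$, and
\begin{equation}
\Psi(T)\geq\Psi(t_0)-wZ(t_0)\qquad(0<t_0<T\leq\infty).
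\label{eq:tail}
\end{equation}
For each $\epsilon>0$ there is a random variable $\tau>0$ with
$\E[U_\epsilon]=\E\Psi(\tau^2/m)$ and $\E\erf(\tau)=1/(1+\epsilon)$.
\end{lemma}
\begin{proof}
Fubini's theorem gives $\Psi(T)=\E[U_0\erf(s\sqrt{mT})]$. The first two claims
follow from $|U_0|\leq w$ and $1-\erf(u)\leq e^{-u^2}$ for $u\geq0$.

Let $\zeta$ be standard normal and $E_1,E_2$ standard exponential, independent
of each other and of the group. The variable $\zeta\sqrt{2E_1}$ has
characteristic function $1/(1+u^2)$, so its absolute value is standard
exponential. With $\tau=E_2/(2\epsilon\sqrt{E_1})$, for $u\geq0$,
\[
\E\erf(u\tau)=\Pr\bigl(|\zeta|\sqrt{2E_1}\leq uE_2/\epsilon\bigr)
=\frac{u}{u+\epsilon}.
\]
Apply this with $u=s$ and with $u=1$.
\end{proof}

\subsection{An inequality for independent blocks}
Partition the rollouts into fixed sets $I_0,I_1,\ldots,I_m$. Assume that the
blocks $(\xi_i,r_i)_{i\in I_j}$ are independent and that block $0$ is
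deterministic, possibly empty. Define
\begin{gather*}
B_j(b)=\frac mG\sum_{i\in I_j}(r_i-b)^2,\qquad
B(b)=\sum_{j=0}^mB_j(b)=ms^2+m(\bar r-b)^2,\\
\Lambda_j(t,b)=-\log\E e^{-tB_j(b)},\qquad
\Lambda(t)=\min_{b\in\mathbb R}\sum_{j=0}^m\Lambda_j(t,b)
=\min_{b\in\mathbb R}\bigl(-\log\E e^{-tB(b)}\bigr).
\end{gather*}
The minimum is attained in $[0,1]$, where $0\leq B(b)\leq m$. Each
$\Lambda_j(\cdot,b)$ is concave, nondecreasing, and zero at zero. The function
$\Lambda$ has the same properties and is Lipschitz.

Fix $\kappa\in(0,1]$. We assume the following for some
$h,w,\lambda\in[\kappa,1]$ and $d,v\in(0,1]$.
\begin{enumerate}[label=(H\arabic*)]
\item For $j,l\geq1$, the weights $\nu_j=m|I_j|/G$ lie in $[\kappa,2]$, and
$\Lambda_j(t,b)\leq\Lambda_l(2t,b)$ for all $t\geq0$ and $b$.
\item $|V|\leq ws$, and $V$ is a fixed convex combination of variables
$D_1,\ldots,D_m$ with $D_j\leq h$ and
$\E[D_j\mid\text{all blocks except }j]\geq hd$.
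\item $mv(1-e^{-\kappa t})\leq\Lambda(t)\leq\lambda mvt$ for all $t\geq0$.
\end{enumerate}

\begin{lemma}[Estimates at one scale]
\label{lem:tilt}
Assume (H1) and (H2). For $t>0$ with $\Lambda(t)\leq2\log m$,
\begin{align}
Z(t)&\leq(1+o(1))e^{-\Lambda(t)},\label{eq:Z}\\
F(t)&\geq\frac hm e^{-\Lambda(t)}\bigl(md-\Lambda(t)-t\Lambda'(t)-o(1)\bigr),
\label{eq:F}
\end{align}
the second bound holding wherever $\Lambda'(t)$ exists. The $o(1)$ terms tend
to zero as $m\to\infty$ at a rate depending only on $\kappa$.
\end{lemma}
Appendix~\ref{app:tilt} proves the lemma. It shows that replacing $\bar r$ by
the minimizing constant $b$ has negligible effect, after which the exponential
weight factors over blocks.

\begin{proposition}[A sufficient margin]
\label{prop:block}
Assume (H1)--(H3) and fix $\delta>0$. If $m\geq m_0(\kappa,\delta)$ and
\begin{equation}
md\geq x_0+2\delta,\qquad x_0=\tfrac12W\bigl(2m\lambda w^2/h^2\bigr),
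\label{eq:margin}
\end{equation}
then $\E[U_\epsilon]\geq1/(m(1+\epsilon))$ for every $\epsilon\geq0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:laplace} it suffices to prove
\begin{equation}
\Psi(T)\geq m^{-1}\erf\sqrt{mT}\qquad(0<T<\infty).
\label{eq:goal}
\end{equation}
Constants and $o(1)$ terms below depend only on $\kappa$ and $\delta$. Put
\[
x=x_0+\delta,\qquad y=mv,\qquad \sigma=\lambda y\leq m,\qquad
H=\frac{hx}{\sqrt{m\sigma}}\geq\frac{\kappa x}{m}.
\]
Then $x\sim\frac12\log m$. The definition of $W$ gives
$we^{-x_0}=h\sqrt{x_0/(m\lambda)}$, so
\begin{equation}
we^{-x}\leq e^{-\delta}H\sqrt{y/x}.
\label{eq:balance}
\end{equation}
For large $m$ and almost every $t$ with $\Lambda(t)\leq2\log m$,
Lemma~\ref{lem:tilt} gives
\begin{equation}
F(t)\geq\frac hm e^{-\Lambda(t)}\bigl(x-\Lambda(t)-t\Lambda'(t)\bigr).
\label{eq:Fx}
\end{equation}
We will choose $t_0\in(0,\infty]$ so that
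\begin{equation}
\Psi(T)\geq(1-o(1))H\erf\sqrt{\sigma T}\qquad\text{for finite }T\leq t_0,
\label{eq:head}
\end{equation}
and so that, if $t_0<\infty$,
\begin{equation}
\Lambda(t_0)\geq x,\qquad wZ(t_0)\leq(e^{-\delta/2}+o(1))H.
\label{eq:cut}
\end{equation}
We use the following elementary bound. For fixed $c_1>0$ there is $C$ such that,
for all $R>0$,
\begin{equation}
\int_0^Ru^{1/2}e^{-c_1u}\,du\leq C\int_0^Ru^{-1/2}e^{-u}\,du
=C\sqrt\pi\erf\sqrt R.
\label{eq:gammaint}
\end{equation}
It holds because the ratio of the integrals is continuous and has finite limits
at $0$ and $\infty$.

\emph{Case 1: $y\leq e^\delta x$.}
Let $t_0$ be the first time at which $\Lambda=x$, or $\infty$ if there is none.
For finite $T\leq t_0$, integration by parts gives
\[
\int_0^Tt^{1/2}\Lambda'e^{-\Lambda}\,dt
=\frac12\int_0^Tt^{-1/2}\bigl(e^{-\Lambda(t)}-e^{-\Lambda(T)}\bigr)dt
\leq\int_0^Tt^{-1/2}e^{-\Lambda}\min\{1,x-\Lambda\}\,dt.
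\]
Insert this in \eqref{eq:Fx}. The function $u\mapsto e^{-u}(x-1-u)_+$ is
nonincreasing and $\Lambda(t)\leq\sigma t$, so
\[
\Psi(T)\geq\frac h{\sqrt{\pi m}}\int_0^Tt^{-1/2}e^{-\Lambda}(x-1-\Lambda)_+\,dt
\geq\frac h{\sqrt{\pi m\sigma}}\int_0^{\sigma T}u^{-1/2}e^{-u}(x-1-u)\,du.
\]
Now \eqref{eq:gammaint} and $x\to\infty$ give \eqref{eq:head}. Equations
\eqref{eq:Z} and \eqref{eq:balance} give \eqref{eq:cut}.

\emph{Case 2: $y>e^\delta x$.}
Define $t_1$ by $1-e^{-\kappa t_1}=e^{-\delta/2}$ and put
$z=\min\{e^{-\delta/2}y,2\log m\}$. For large $m$, $z\geq x$. By (H3),
$\Lambda(t_1)\geq e^{-\delta/2}y$, so some $t_0\leq t_1$ has $\Lambda(t_0)=z$.
Concavity gives $t\Lambda'\leq\Lambda$, and also $\Lambda(t)\geq c_1\sigma t$ on
$[0,t_1]$, where $c_1=e^{-\delta/2}/t_1$. Thus \eqref{eq:Fx} implies
\[
F(t)\geq\frac hm\bigl(xe^{-\sigma t}-2\sigma t\,e^{-c_1\sigma t}\bigr)
\qquad\text{for almost every }t\leq t_0.
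\]
Integration and \eqref{eq:gammaint} give \eqref{eq:head}. If $z=2\log m$, then
$we^{-z}\leq m^{-2}=o(H)$. Otherwise $z=e^{-\delta/2}y$ and
$z-x\geq(e^{\delta/2}-1)x\to\infty$, and \eqref{eq:balance} gives
\[
we^{-z}\leq H\sqrt{z/x}\,e^{-(z-x)}\leq H(1+z-x)e^{-(z-x)}=o(H).
\]
Together with \eqref{eq:Z}, this proves \eqref{eq:cut}.

\emph{Conclusion in both cases.}
Concavity of $\erf$ on $[0,\infty)$ gives
$\erf\sqrt{\sigma T}\geq\sqrt{\sigma/m}\,\erf\sqrt{mT}$. For $T\leq t_0$,
\eqref{eq:head} therefore gives $\Psi(T)\geq(1-o(1))(hx/m)\erf\sqrt{mT}$, which
implies \eqref{eq:goal}. For $T>t_0$, note that
$\sigma t_0\geq\Lambda(t_0)\geq x\to\infty$. Equations \eqref{eq:tail},
\eqref{eq:head}, and \eqref{eq:cut} then give
$\Psi(T)\geq(1-e^{-\delta/2}-o(1))H\geq1/m$.
\end{proof}

\subsection{The minimax threshold}
\begin{theorem}[Round-robin reuse attains the threshold]
\label{thm:main}
Fix $0<p<1$ and $\delta>0$. For integers $m\geq m_0(p,\delta)$ and $G\geq m/p$,
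the round-robin cache satisfies
\begin{equation}
|\mu-c|\geq\gamma_m(p)+\delta/m\quad\Longrightarrow\quad
(\mu-c)\,\E[U_\epsilon]>0
\label{eq:upper}
\end{equation}
for every law of $Y$ on $[0,1]$, every $c\in[0,1]$, and every $\epsilon\geq0$.
Consequently, for $\epsilon=0$ or any $\epsilon=o(1/m)$, and uniformly in
$G\geq m/p$,
\begin{equation}
\inf_{\mathcal C}\Gamma_\epsilon(\mathcal C)
=\frac1{2m}W\!\left(\frac{2m}{1-p}\right)+o\!\left(\frac1m\right).
\label{eq:minimax}
\end{equation}
The infimum is over all marginally correct caches with budget $m$.
\end{theorem}
\begin{proof}
Replacing every reward $r$ by $1-r$ negates the update, so assume $\mu>c$.
Condition on an action vector in the event $\mathcal T$ of \eqref{eq:typical}.
The cache uses $n=\min\{m,N\}=m(1-O(m^{-1/3}))$ draws. Let $I_0$ contain the A
rollouts and $I_j$ the rollouts served by $Y_j$. We check (H1)--(H3), with $n$
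in place of $m$, for the realized $\lambda$ and $w$ and for
\[
h=\lambda(1-\lambda),\qquad d=\mu-c,\qquad v=\E(Y-c)^2,\qquad
\kappa=p(1-p)/8.
\]
For large $m$ we have $\lambda(1-\lambda)/2\geq\kappa$, so
$h,w,\lambda\in[\kappa,1]$.

The sizes $|I_1|,\ldots,|I_n|$ are positive and differ by at most one. Hence
$\nu_j\leq2\nu_l$ for $j,l\geq1$. These weights average to $\lambda$, so they
lie in $[\lambda/2,2\lambda]$. Since $B_j(b)=\nu_j(Y_j-b)^2$, (H1) follows.
Next, $V=\sum_{j\geq1}(|I_j|/N)D_j$ with $D_j=h(Y_j-c)$, which gives (H2).
Jensen's inequality gives $\Lambda(t)\leq t\,\E B(c)=\lambda nvt$. Finally,
minimizing each summand over $b$,
\[
B(b)=\sum_{j=1}^n\nu_j\Bigl[(Y_j-b)^2+\frac{1-\lambda}{\lambda}(c-b)^2\Bigr]
\geq(1-\lambda)\sum_{j=1}^n\nu_j(Y_j-c)^2\geq\kappa\sum_{j=1}^n(Y_j-c)^2.
\]
Using $-\log u\geq1-u$ and $(Y-c)^2\leq1$, we obtain
$\Lambda(t)\geq n\,\E[1-e^{-\kappa t(Y-c)^2}]\geq nv(1-e^{-\kappa t})$. This
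proves (H3).

Here $\lambda w^2/h^2=1/(1-\lambda)$. Since $0<zW'(z)<1$, we have
$W(2n/(1-\lambda))=W(2m/(1-p))+o(1)$ uniformly on $\mathcal T$. Also
$nd\geq m\gamma_m(p)+\delta-o(1)$. Thus \eqref{eq:margin} holds with $\delta/4$
in place of $\delta$, and the conditional expectation of
$(1+\epsilon)U_\epsilon$ is at least $1/m$. Outside $\mathcal T$ we use
$|U_\epsilon|\leq s/(s+\epsilon)\leq1/(1+\epsilon)$. Therefore
\[
(1+\epsilon)\E[U_\epsilon]\geq\Pr(\mathcal T)/m-2e^{-2m^{1/3}}>0
\]
for large $m$, proving \eqref{eq:upper}. Since $\delta$ is arbitrary,
\eqref{eq:upper} and Theorem~\ref{thm:lower} give \eqref{eq:minimax}.
\end{proof}
The condition $G\geq m/p$ says only that the budget does not exceed the
expected cost $pG$ of independent execution.

\section{General policies and multi-turn feedback}
We now drop the two actions and the constant alternative. Following
\cite{sakib}, a \emph{schedule} $\omega$ fixes the environment's randomness,
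for example through a lazily sampled table of tool responses. Draw $m$
independent schedules from one law and run $k$ rollouts on each, so that
$G=mk$. Given the schedules, the rollouts are independent runs of the same
policy, each on its own assigned schedule. They may make many decisions and
react to tool outputs. We assume $r_i\in[0,1]$ and the usual on-policy
identities
\begin{equation}
\E[\xi_i\mid\omega_1,\ldots,\omega_m]=0,\qquad \E[r_i\xi_i]=\nabla J,
\label{eq:score}
\end{equation}
where $\xi_i$ is the vector-valued trajectory score and $J$ is the expected
return of one rollout. The case $k=1$ is GRPO without caching.

\begin{theorem}[Directional derivatives above the threshold keep their sign]
\label{thm:general}
Let $u$ be a fixed vector with $|\langle u,\xi_i\rangle|\leq L$ almost surely,
and put $d=\langle u,\nabla J\rangle/L$. Fix $\delta>0$. For every $k\geq1$ and
$\epsilon\geq0$, we have $\langle u,\E U_\epsilon\rangle>0$ if either
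\begin{enumerate}[label=(\alph*)]
\item $m\geq m_0(\delta)$ and $d\geq(W(2m)+\delta)/(2m)$, or
\item $m\geq2$ and $d\geq2\log m/(m-1)$.
\end{enumerate}
Conversely, for large $m$ there are examples with $\langle u,\E U_0\rangle<0$
and $d=(W(2m)-\delta)/(2m)$ when $k=1$. For each $k\geq2$ there are such
examples with $d=(W(4m)-\delta)/(4m)$.
\end{theorem}
\begin{proof}
Replace $\xi_i$ by $\langle u,\xi_i\rangle/L$. Let $I_0$ be empty and let $I_j$
contain the rollouts on schedule $j$. Then $V=m^{-1}\sum_jD_j$, where
$D_j=k^{-1}\sum_{i\in I_j}\xi_i(r_i-\bar r)$. By \eqref{eq:score} and
conditional independence, $\xi_i$ has mean zero given the schedules and all
other rollouts. Since $|r_i-\bar r|\leq1-1/G$, we get
\begin{equation}
D_j\leq h,\qquad\E[D_j\mid\text{all blocks except }j]=hd,\qquad h=1-1/G.
\label{eq:D}
\end{equation}
Thus (H2) holds with $w=1$. The blocks are identically distributed with
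$\nu_j=1$, giving (H1). Let $v=\Var(r_1)$, which is positive because $d>0$.
Jensen's inequality at $b=\E r_1$ gives $\Lambda(t)\leq mvt$. For $b\in[0,1]$,
we have $B_j(b)\leq1$ and $\E B_j(b)\geq v$, so
$\Lambda_j(t,b)\geq\E[1-e^{-tB_j(b)}]\geq v(1-e^{-t})$. Hence (H3) holds with
$\lambda=1$ and $\kappa=1/2$. Because $W(2m/h^2)=W(2m)+o(1)$,
Proposition~\ref{prop:block} proves (a). Appendix~\ref{app:finite} proves (b).

For the examples, take the two-action model with $p=1/2$, $\omega_j=Y_j$,
$u=-1$, and $L=1/2$, so that $d=(c-\mu)/2$. If $k=1$, the execution is a
marginally correct cache with budget $m/2=pG$. If $k\geq2$, it is one with
budget $m\leq pG$. Apply Theorem~\ref{thm:lower} with these budgets and with
$\delta/2$ in place of $\delta$.
\end{proof}

\begin{corollary}[A bound on rotation]
Suppose $\|\xi_i\|\leq L$, and let $\rho$ be an applicable threshold from
Theorem~\ref{thm:general}(a) or (b). If $\|\nabla J\|>L\rho$, then
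$\E U_\epsilon\neq0$, and its angle with $\nabla J$ is at most
$\arcsin(L\rho/\|\nabla J\|)$.
\end{corollary}
\begin{proof}
Taking $u=\nabla J/\|\nabla J\|$ shows that $\E U_\epsilon$ is nonzero and the
angle is acute. Let $g_\perp$ be the component of $\nabla J$ orthogonal to
$\E U_\epsilon$. If $\|g_\perp\|\geq L\rho$, then $u=g_\perp/\|g_\perp\|$
contradicts the theorem.
\end{proof}
In particular, at any zero of the expected uncached update,
$\|\nabla J\|\leq(1+o(1))L\log G/(2G)$.

\subsection{Larger numerical stabilizers}
Theorem~\ref{thm:lower} shows that a stabilizer $\epsilon=o(1/m)$ leaves the
threshold unchanged. A stabilizer of order $m^{-1/2}$ removes the logarithm.

\begin{proposition}[A threshold of order $1/m$]
\label{prop:eps}
In the setting of Theorem~\ref{thm:general}, let $m\geq2$ and $\epsilon>0$. Then
$\langle u,\E U_\epsilon\rangle>0$ whenever
\[
d>\frac1{m-1}\left(1+\frac1{\epsilon\sqrt m}\right).
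\]
\end{proposition}
The proof, in Appendix~\ref{app:finite}, compares the group with the group
obtained by deleting one block.

\section{Implications and limitations}
\paragraph{The price of a sign guarantee.}
Inverting \eqref{eq:gamma}, the budget needed to follow every reward gap of at
least $\Delta$ is
\[
m=\frac1{2\Delta}\log\frac1{(1-p)\Delta}+o\!\left(\frac1\Delta\right)
\qquad(\Delta\to0),
\]
provided $G\geq m/p$. To this precision, neither extra rollouts nor adaptive
refresh rules reduce the cost. Reuse also carries no penalty: round-robin
execution of a large group is as reliable in sign as independent execution of a
smaller group with the same number of calls.

\paragraph{Changing the estimator.}
The lower bound applies to learners that retain group normalization. Centering
alone preserves the expected direction under tool sharing
\cite{gupta,sakib}. Proposition~\ref{prop:eps} gives an intermediate option:
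with $\epsilon=m^{-1/2}$, the threshold for $d$ is at most $2/(m-1)$.

\paragraph{Scope of the results.}
The minimax theorem fixes $p$, and we have not made its $m_0$ explicit.
Theorem~\ref{thm:finite}, Theorem~\ref{thm:general}(b), and
Proposition~\ref{prop:eps} are the statements to use for small budgets. For
general policies with $k\geq2$, our upper and lower bounds differ asymptotically
by a factor of two, and the score bound $L$ can grow with the horizon. Draws do
not persist across groups. All guarantees are per prompt, since normalization
can also change the relative weights of prompts. We do not analyze clipping, KL
penalties, or convergence of training. No claim depends on a numerical
experiment.

\section{Conclusion}
With a finite call budget, group normalization can reverse updates under every
marginally correct cache. In the two-action model, the smallest achievable
reversal gap is $W(2m/(1-p))/(2m)+o(1/m)$. A rarely failing Bernoulli tool
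forces this gap, and round-robin reuse attains it. The same inequality controls
general multi-turn policies and gives the sharp worst-case direction threshold
for uncached GRPO.

\appendix
\section{Proof of the estimates at one scale}
\label{app:tilt}
We prove Lemma~\ref{lem:tilt}. Throughout, $m$ is large and implied constants
depend only on $\kappa$. Fix $t>0$ with $\Lambda=\Lambda(t)\leq2\log m$ and a
minimizer $b\in[0,1]$. Write $B_j=B_j(b)$, $B=B(b)$, and
$\Lambda_j=\Lambda_j(t,b)$. Let $\Pr_t$ be the law with density
$e^{\Lambda-tB}$, and let $\E_t$ be its expectation. The blocks remain
independent under $\Pr_t$, and block $j$ has density
$e^{\Lambda_j-tB_j}\leq e^{\Lambda_j}$. Because $b$ minimizes a smooth function
on $\mathbb R$, differentiation in $b$ gives
\begin{equation}
\E_t\bar r=b.
\label{eq:foc}
\end{equation}

\paragraph{The tilted numerator.}
Put $\dot\Lambda=\sum_{j=0}^m\partial_t\Lambda_j(t,b)$. The function
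$\sum_j\Lambda_j(\cdot,b)$ lies above $\Lambda(\cdot)$ and touches it at $t$, so
$\dot\Lambda=\Lambda'(t)$ whenever the latter exists. By (H1) and concavity,
$\Lambda_j\leq\Lambda_l+t\,\partial_t\Lambda_l\leq2\Lambda_l$ for $j,l\geq1$.
Averaging over $l$ and adding the nonnegative terms from block $0$ gives
\begin{equation}
\Lambda_j\leq\frac{\Lambda+t\dot\Lambda}{m}\leq\frac{2\Lambda}{m}
\leq\frac{4\log m}{m}\leq1\qquad(j\geq1).
\label{eq:each}
\end{equation}
Since $h-D_j\geq0$, integrating block $j$ first and using (H2) gives
$\E_t[h-D_j]\leq e^{\Lambda_j}h(1-d)$. Hence
$\E_tD_j\geq h(d-\Lambda_j-\Lambda_j^2)$, and so
\begin{equation}
\E_tV\geq\frac hm\Bigl(md-\Lambda-t\dot\Lambda-\frac{16\log^2m}{m}\Bigr).
\label{eq:tiltV}
\end{equation}
In particular $\E_tV\geq-O(\log m/m)$. Each random block contains at most a
fraction $2/m$ of the rollouts, so replacing it changes
$V=\overline{\xi r}-\bar\xi\bar r$ by $O(1/m)$. The Efron--Stein inequality
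gives $\Var_t(V)=O(1/m)$. With $V_-=\max\{-V,0\}$, it follows that
\begin{equation}
\E_tV_-=O(m^{-1/2}).
\label{eq:Vminus}
\end{equation}

\paragraph{A coarse bound on recentering.}
Let $Q=tm(\bar r-b)^2$, so that $e^{-tms^2}=e^{-tB}e^Q$. The sum
$\Sigma=\sum_{j=1}^m(1-e^{-tB_j})$ has independent terms in $[0,1]$ and mean at
most $\Lambda$. Thus $\E e^\Sigma\leq e^{(e-1)\Lambda}\leq m^4$. For the event
$\mathcal A=\{\Sigma\leq9\log m,\ tms^2\leq5\log m\}$, Markov's inequality
gives
\begin{equation}
\E[e^{-tms^2}\one_{\mathcal A^c}]\leq2m^{-5}.
\label{eq:bad}
\end{equation}
On $\mathcal A$, we have $\sum_{j=1}^m[1-e^{-tB_j}+tB_j(\bar r)]\leq14\log m$.
Some $j\geq1$ therefore has $tB_j(\bar r)\leq14\log m/m$ and
$1-e^{-tB_j}\leq14\log m/m$. For large $m$ the latter gives
$tB_j\leq28\log m/m$. Since $\nu_j(\bar r-b)^2\leq2B_j+2B_j(\bar r)$,
\begin{equation}
Q\leq C_0\log m\quad\text{on }\mathcal A,\qquad C_0=84/\kappa.
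\label{eq:coarse}
\end{equation}

\paragraph{A fine bound on recentering.}
For $0\leq j\leq m$, put $X_j=\sqrt{t/2}\,(m/G)\sum_{i\in I_j}(r_i-b)$, and let
$X=\sum_jX_j$. Then $Q=2X^2/m$, and $\E_tX=0$ by \eqref{eq:foc}. For $j\geq1$,
Cauchy--Schwarz gives $X_j^2\leq t\nu_jB_j/2\leq tB_j$, so
$\E_te^{X_j^2}\leq e^{\Lambda_j}$. The inequality $e^u\leq u+e^{u^2}$, valid for
all real $u$, and \eqref{eq:each} imply
\[
\E_te^{\pm X_j}\leq\pm\E_tX_j+e^{\Lambda_j}
\leq\exp(\pm\E_tX_j+2\Lambda_j).
\]
The term $X_0$ is deterministic. Multiplying over blocks gives
$\E_te^{\pm X}\leq e^{2\Lambda}\leq m^4$. With
$Q_*=2(C_0+9)^2\log^2m/m$, Markov's inequality gives
$\Pr_t(Q>Q_*)\leq2m^{-C_0-5}$. Combining this with \eqref{eq:bad} and
\eqref{eq:coarse},
\begin{equation}
\E[e^{-tms^2}\one\{Q>Q_*\}]
\leq2m^{-5}+m^{C_0}e^{-\Lambda}\,{\Pr}_t(Q>Q_*)\leq4m^{-5}.
\label{eq:fine}
\end{equation}

\paragraph{The two estimates.}
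Split each expectation according to whether $Q\leq Q_*$. Using \eqref{eq:fine}
and $|V|\leq1$,
\begin{align*}
Z(t)&\leq e^{Q_*}e^{-\Lambda}+4m^{-5},\\
F(t)&=e^{-\Lambda}\E_tV+\E[Ve^{-tB}(e^Q-1)]
\geq e^{-\Lambda}\bigl(\E_tV-(e^{Q_*}-1)\E_tV_-\bigr)-4m^{-5}.
\end{align*}
Since $e^{-\Lambda}\geq m^{-2}$ and $Q_*\to0$, the first line proves
\eqref{eq:Z}. By \eqref{eq:Vminus},
$(e^{Q_*}-1)\E_tV_-=O(m^{-3/2}\log^2m)=o(1/m)$. The second line,
\eqref{eq:tiltV}, and $h\geq\kappa$ now prove \eqref{eq:F}. \qed

\section{Explicit bounds for finite budgets}
\label{app:finite}
We use the scalar reduction in the proof of Theorem~\ref{thm:general}, where
$B_j(b)=k^{-1}\sum_{i\in I_j}(r_i-b)^2$. Put $R_n=\min_b\sum_{j=1}^nB_j(b)$, so
that $R_{m-1}\leq R_m=ms^2$. If $g$ is bounded, nonnegative, and nonincreasing,
\eqref{eq:D} gives
\[
\E[(h-D_m)g(R_m)]\leq\E[(h-D_m)g(R_{m-1})]=h(1-d)\,\E g(R_{m-1}).
\]
By symmetry of the blocks,
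\begin{equation}
\E[Vg(R_m)]\geq h\bigl(\E g(R_m)-(1-d)\,\E g(R_{m-1})\bigr).
\label{eq:loo}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Since $d\leq1$, the hypothesis forces $m\geq4$. Fix $t>0$, and put
$Z_n=\E e^{-tR_n}$ and $\phi(b)=\E e^{-tB_1(b)}$. The quadratic
$\sum_{j\leq n}B_j(b)$ has leading coefficient $n$ and minimum $R_n$. Gaussian
integration and independence give
\[
\frac{Z_n}{\sqrt n}=\sqrt{\frac t\pi}\int_{\mathbb R}\phi(b)^n\,db.
\]
H\"older's inequality between the exponents $1$ and $m$, together with
$Z_1\leq1$, yields $Z_{m-1}/\sqrt{m-1}\leq(Z_m/\sqrt m)^{(m-2)/(m-1)}$. Hence
$Z_{m-1}\leq Z_m(\sqrt m/Z_m)^{1/(m-1)}$. Also
$1-d\leq e^{-d}\leq m^{-2/(m-1)}$. Taking $g(R)=e^{-tR}$ in \eqref{eq:loo},
\[
F(t)\geq hZ(t)\left[1-\left(\frac{m^{-3/2}}{Z(t)}\right)^{1/(m-1)}\right].
\]
Let $t_0$ be the first time at which $Z=m^{-3/2}$, or $\infty$ if there is
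none. Then $F\geq0$ on $(0,t_0)$. Because $s^2\leq1/4$, we have
$Z(t)\geq e^{-tm/4}$. For $t\leq4/m$ this gives $m^{-3/2}/Z(t)\leq e/8<1/e$.
Thus $t_0>4/m$, and on $(0,4/m]$,
\[
F(t)\geq he^{-tm/4}\bigl(1-e^{-1/(m-1)}\bigr)\geq\frac hme^{-tm/4}.
\]
It follows that $\Psi(T)>0$ for $0<T\leq t_0$. Since $h\geq3/4$, it also
follows that $\Psi(t_0)\geq2h\erf(1)/m>1/m$. For $T>t_0$, \eqref{eq:tail} gives
$\Psi(T)>1/m-m^{-3/2}>0$. Lemma~\ref{lem:laplace} now gives
$\E[U_\epsilon]>0$ for every $\epsilon\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eps}]
Put $\chi=\epsilon\sqrt m$ and $g(R)=1/(\sqrt R+\chi)$, so that
$U_\epsilon=\sqrt m\,Vg(R_m)$. Let $R^{(j)}=\min_b\sum_{l\neq j}B_l(b)$. Since
$B_j\leq1$ on $[0,1]$, we have $0\leq R_m-R^{(j)}\leq1$, and hence
$g(R^{(j)})\leq(1+1/\chi)g(R_m)$. If $\bar r_j$ is the mean reward in block
$j$, completing the square gives
\[
R_m-R^{(j)}=B_j(\bar r)+\frac{(\bar r_j-\bar r)^2}{m-1}
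\leq\frac m{m-1}B_j(\bar r).
\]
Thus $\sum_j(R_m-R^{(j)})\leq mR_m/(m-1)$. When $R_m>0$,
\[
g(R^{(j)})-g(R_m)=g(R^{(j)})\frac{\sqrt{R_m}-\sqrt{R^{(j)}}}{\sqrt{R_m}+\chi}
\leq\Bigl(1+\frac1\chi\Bigr)g(R_m)\frac{R_m-R^{(j)}}{R_m},
\]
and the left side vanishes when $R_m=0$. Summing over $j$ and using symmetry,
\[
\E g(R_{m-1})-\E g(R_m)\leq\frac{1+1/\chi}{m-1}\,\E g(R_m).
\]
Substitute this in \eqref{eq:loo} and use $g(R_{m-1})\geq g(R_m)$ to obtain
\[
\E[U_\epsilon]\geq h\sqrt m\left(d-\frac{1+1/\chi}{m-1}\right)\E g(R_m)>0.
\qedhere
\]
\end{proof}

\end{document}
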